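\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\x{{\bs x}}\def\y{{\bs y}}\def\z{{\bs z}}\def\u{{\bs u}}\def\v{{\bs v}}
\def\w{{\bs w}}\def\g{{\bs g}}\def\e{{\bs e}}\def\n{{\bs n}}\def\0{{\mathbf 0}}
\def\H{{\bs H}}\def\I{{\bs I}}\def\J{{\bs J}}\def\U{{\bs U}}\def\T{{\mathsf T}}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cX{\mathcal X}
\def\bbR{\mathbb R}\def\opt{\mathsf{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\begin{document}
\begin{frontmatter}
\title{The Optimal Competitive Ratio Without Knowing the Curvature:\\ Online Convex Optimization with Switching Cost and Delayed Gradients}
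\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study \emph{online convex optimization (OCO)} with \emph{quadratic} switching cost when each action is chosen from gradients of past objective functions only. For $\mu$-strongly convex and $L$-smooth functions, Senapati and Vaze obtained the competitive ratio $4(L+5)+16(L+5)/\mu$ with an algorithm that knows $\mu$ and $L$. We show that the optimal ratio is
\[
R(\mu,L)=1+\tfrac14\big(L+\sqrt{L^2+4L}\big)\big(1+\sqrt{1+4/\mu}\big),
\]
and that no knowledge of $\mu$ or $L$ is needed to reach it. A single rule, which averages the proximal points of the previous function against the Marchenko--Pastur law, attains $R(\mu,L)$ for all $\mu\le L$ simultaneously. A gradient-only version, also \emph{parameter-free}, attains $(1+\epsilon)R(\mu,L)$ with $\sqrt{L/\mu}$ times a polylogarithmic number of queries per round. If the functions are available only on the feasible set and have interior minimizers, it loses at most an absolute constant factor. Not knowing the curvature does have a price in queries: a deterministic parameter-free algorithm with ratio $\cO(R)$ in all dimensions needs $\Omega(\log T)$ queries in some round, while a budget independent of the horizon $T$ suffices when $\mu,L$ are known.
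\end{abstract}
\end{frontmatter}

\section{Introduction}
In online convex optimization (OCO) \cite{zinkevich}, an algorithm $\cA$ commits to an action $\x_t$ in a convex set $\cX\subseteq\bbR^d$ and only afterwards learns about the convex function $f_t$ that prices it. In applications such as data center provisioning \cite{lin}, power dispatch and trajectory tracking \cite{li}, changing the action is also costly. OCO with quadratic switching cost (OCO-SQ) models this by charging
\begin{equation}\label{eq:cost}
C_\cA=\sum_{t=1}^T\Big(f_t(\x_t)+\tfrac12\norm{\x_t-\x_{t-1}}^2\Big).
\end{equation}
Let $C_\opt$ be the minimum of \eqref{eq:cost} over all sequences in $\cX$ with the same $\x_0$. The competitive ratio $\mathrm{cr}_\cA$ is the least $c$ such that $C_\cA\le c\,C_\opt$ on every admissible instance.

In the \emph{full information} setting, where $f_t$ is seen before $\x_t$ is chosen, the problem is well understood. For $\mu$-strongly convex functions, the ratio $3+\cO(1/\mu)$ of \cite{goelwierman} was improved to the optimal $\frac12(1+\sqrt{1+4/\mu})$ in \cite{goel}. Functions of quadratic growth were treated in \cite{zhang21}, and the optimal ratio for convex such functions was recently found in \cite{he}. These optimal algorithms are tuned with the curvature constant.

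Senapati and Vaze \cite{sv} considered the \emph{limited information} setting, where at time $t$ an algorithm can only query gradients of $f_{t-1}$. Their main theorem states that for $\mu$-strongly convex, $L$-smooth functions, the online multiple gradient descent (OMGD) algorithm of \cite{zhang17} has competitive ratio at most
\begin{equation}\label{eq:sv}
4(L+5)+\frac{16(L+5)}{\mu}.
\end{equation}
They proved the lower bound $\max\{\Omega(L),\Omega(L/\sqrt\mu)\}$ and conjectured that it can be raised to $\Omega(L/\mu)$. OMGD needs $L$ for its step size and $L/\mu$ for its number of steps.

An algorithm that sees only gradients will rarely know these constants. We therefore ask what a \emph{parameter-free} algorithm, one that is given no information about $\mu$, $L$ or $T$, can achieve. There are two obstacles.
\begin{itemize}
\item The right speed of movement depends on the curvature. Chasing the last minimizer gives ratio $\Omega((L+1)/\mu)$ \cite{sv}. A proximal step with a fixed weight $s$ is too slow: on $f_t(x)=\frac\mu2(x-t)^2$ its lag tends to $1+s/\mu$, so its ratio is at least $s^2/\mu$.
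\item In high dimension, a few gradients cannot certify any lower bound on $\mu$. A nearly flat direction may be invisible in every answer and still dominate the cost.
\end{itemize}
We overcome the first by averaging over all proximal weights. For one particular distribution of weights, the average satisfies the optimal potential inequality for every pair $(\mu,L)$ at once. We overcome the second by adding a regularizer of strength proportional to $t^{-2}$, whose total cost Hardy's inequality charges to the movement of $\opt$.

\textbf{Notation:} Vectors and matrices are in bold, $\norm{\cdot}$ is the Euclidean norm, $\cP_\cX$ is the projection onto $\cX$, and $\kappa=L/\mu$. The symbol $\cO(\cdot)$ hides absolute constants. For $h>0$, let
\begin{equation}\label{eq:pq}
q(h)=\frac{h+\sqrt{h^2+4h}}2,\qquad p(h)=q(h)-h=\frac{h}{q(h)}=\frac{q(h)}{1+q(h)}.
\end{equation}
The functions $p(h)$, $q(h)$ and $q(h)/\sqrt h$ are increasing, $q$ is concave, and $\max\{h,\sqrt h\}\le q(h)\le h+\min\{1,\sqrt h\}$. In this notation,
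\begin{equation}\label{eq:R}
R(\mu,L)=1+\frac{q(L)}{p(\mu)}=1+\big(1+q(\mu)\big)\frac{q(L)}{q(\mu)}\ \ge\ \sqrt\kappa .
\end{equation}

\section{Contributions}
\subsection{Quadratic Switching Cost}
Our results for $\mu$-strongly convex and $L$-smooth functions are the following.
\begin{enumerate}
\item We introduce the online proximal mixture (OPM) rule, which has no tuning parameter. For functions defined on $\bbR^d$ and any closed convex $\cX$, its competitive ratio is at most $R(\mu,L)$ for all $\mu\le L$ (Theorem \ref{thm:main}(i)). No online algorithm does better for any pair $(\mu,L)$, even if it is randomized and knows that pair (Lemma \ref{lem:lb}).
\item We implement OPM with finitely many gradient queries per round. Given only $\epsilon\in(0,1]$, it has ratio at most $(1+\epsilon)R(\mu,L)$ and makes $\cO(\sqrt\kappa\log^4(\kappa(L+2)t/\epsilon))$ queries at time $t$ (Theorem \ref{thm:main}(ii)).
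\item Under the hypotheses of \cite[Thm.~1]{sv}, where the functions are given only on $\cX$ and have interior minimizers, the same algorithm queries only feasible points. Its ratio is $\cO(R(\mu,L))=\cO((L+\sqrt L)(1+1/\sqrt\mu))$.
\item The growth of the query budget with time is necessary. A deterministic parameter-free algorithm whose budget is independent of time and dimension has ratio $\Omega(1/\mu)$ at $L=6$, and ratio $\cO(R)$ requires $\Omega(\log T)$ queries (Theorem \ref{thm:query}, Corollary \ref{cor:query}). So the $1/\mu$ dependence conjectured in \cite{sv} fails in general, but holds for this class of algorithms.
\end{enumerate}

\subsection{Comparison with prior work}
Since $R(\mu,L)\le(L+2)(1+1/\mu)$, our ratio is always less than a quarter of \eqref{eq:sv}, and the gap is unbounded as $\mu\to0$. For example, $R(\mu,\mu)\to2$ while \eqref{eq:sv} exceeds $80/\mu$.

The closest other results are those of Shi et al.\ \cite{shi} and Pan et al.\ \cite{pan}. In their model the shape of $f_t$ is announced and its minimizer is delayed. With delay one and no side information about the minimizer, their algorithms reduce to an exact proximal step on $f_{t-1}$. A weight tuned to $\mu$ then gives ratio $\cO((L+1)(1+1/\sqrt\mu))$. Thus, for $L\ge1$, known $\mu$ and exact proximal steps, the order of $R$ is already implicit in their work. We obtain the optimal constant for all $\mu\le L$, from gradients alone and without tuning. Table \ref{tab} summarizes the comparison.

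Single-gradient feedback is studied in \cite{shah}, where order-optimal ratios are obtained for linear switching cost. Exactly optimal ratios are known in linear-quadratic control with fixed, known cost matrices \cite{goelhassibi,sabag}. On a quadratic function, our step is the stationary linear-quadratic feedback; Riccati-based steps were analyzed for smoothed quadratic optimization in \cite{bhuyan}.

Several ingredients are borrowed. The quadratic potential and the first half of the instance in Lemma \ref{lem:lb} come from \cite{goel}, and that instance was adapted to delayed information in \cite{sv}. Representing operator functions as integrals of resolvents is classical \cite{balakrishnan}, and adding regularizers to cope with unknown curvature appears in \cite{bartlett}. Theorem \ref{thm:query} uses the tridiagonal quadratics and resisting oracles of \cite{ny,nesterov}. As far as we know, the mixture rule, its simultaneous optimality and the query lower bound are new.

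\begin{table}[!htb]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
work & information at time $t$ & must know & competitive ratio\\\hline
\cite{goel} & all of $f_t$ & $\mu$ & $1/p(\mu)$ (no smoothness needed)\\\hline
\cite{zhang21} & minimizer of $f_t$ & nothing & $1+4/\mu$ (no smoothness needed)\\\hline
\cite{shi,pan} & all of $f_{t-1}$ & $\mu$ & $\cO((L+1)(1+1/\sqrt\mu))$\\\hline
\cite{sv} & gradients of $f_{t-1}$ on $\cX$ & $\mu,L$ & $4(L+5)(1+4/\mu)$\\\hline
this work & all of $f_{t-1}$ & nothing & $R(\mu,L)$, optimal\\\hline
this work & gradients of $f_{t-1}$ on $\bbR^d$ & nothing & $(1+\epsilon)R(\mu,L)$\\\hline
this work & gradients of $f_{t-1}$ on $\cX$ & nothing & $\cO(R(\mu,L))$\\\hline
\end{tabular}
\caption{Upper bounds for OCO-SQ with strongly convex functions.}\label{tab}
\end{table}

\section{Problem Setting}
The feasible set $\cX\subseteq\bbR^d$ is closed and convex, has at least two points, and contains the starting point $\x_0=\0$. The functions are defined on a known closed convex set $\cD\supseteq\cX$.

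\begin{assumption}\label{ass:info}
Before choosing $\x_t$, $t\ge2$, the algorithm may query $\nabla f_{t-1}$ at finitely many adaptively chosen points of $\cD$. It receives no other feedback.
\end{assumption}

\begin{assumption}\label{ass:f}
Each $f_t:\cD\to[0,\infty)$ is continuously differentiable and, for some $0<\mu\le L$ independent of $t$,
\[
\tfrac\mu2\norm{\y-\x}^2\le f_t(\y)-f_t(\x)-\ip{\nabla f_t(\x)}{\y-\x}\le\tfrac L2\norm{\y-\x}^2\qquad(\x,\y\in\cD).
\]
\end{assumption}

We treat two cases.
\begin{itemize}
\item[(a)] $\cD=\bbR^d$, with no condition on the location of the minimizers.
\item[(b)] $\cD=\cX$, and the minimizer $\x_t^\star$ of each $f_t$ lies in $\operatorname{int}(\cX)$, as in \cite[Thm.~1]{sv}.
\end{itemize}
They coincide when $\cX=\bbR^d$. In general (b) needs its own argument, since a smooth convex function on $\cX$ may have no equally smooth convex extension to $\bbR^d$ \cite{drori}.

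\section{Algorithm}
Let $f$ satisfy Assumption \ref{ass:f} and have minimizer $\v$ over $\cD$. For $\x\in\cD$ and $s>0$, define the proximal point and its excess value by
\[
\z_s=\z_s(f,\x)=\argmin_{\z\in\cD}\Big(f(\z)+\frac s2\norm{\z-\x}^2\Big),\qquad E_s=f(\z_s)-f(\v)+\frac s2\norm{\z_s-\x}^2 .
\]
The point $\z_s$ is continuous in $s$. Comparing it with $\v$ gives
\begin{equation}\label{eq:basic}
E_s\le\tfrac s2\norm{\v-\x}^2,\qquad \norm{\z_s-\x}\le\norm{\v-\x}.
\end{equation}
Let $\nu_\star$ be the Marchenko--Pastur law, the probability measure with density $\frac1{2\pi}\sqrt{(4-s)/s}$ on $(0,4)$. The \emph{exact OPM rule} $\cA_\star$ plays $\x_1=\x_0$ and
\begin{equation}\label{eq:rule}
\x_{t+1}=\cP_\cX\Big(\int\z_s(f_t,\x_t)\,d\nu_\star(s)\Big).
\end{equation}

Rule \eqref{eq:rule} uses the whole function $f_t$. To meet Assumption \ref{ass:info} we discretize it. For $0<\delta\le\frac1{100}$, let $n=\lceil\log_2(4/\delta)\rceil$ and cut $[0,4]$ at the points $4\cdot2^{-k}$, $1\le k\le n$. On each piece, replace $\nu_\star$ by its $(n+1)$-point Gauss quadrature rule. This rule has positive weights and interior nodes, and is exact for polynomials of degree at most $2n+1$ \cite[Secs.~3.3--3.4]{szego}. The result is a probability measure $\nu_\delta$ with $(n+1)^2$ atoms. The proximal point at each atom is computed by the following lemma, proved in \ref{app:solver}.

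\begin{lemma}\label{lem:solver}
Let $0<\delta\le\frac1{100}$ and $0<s\le4$. Let $f$ satisfy Assumption \ref{ass:f} with unknown constants $L\ge\mu\ge\delta$. Given $\x\in\cD$, $s$ and $\delta$, one can find $\hat\z_s$ with $\norm{\hat\z_s-\z_s}\le\delta^2\norm{\z_s-\x}$ using $\cO(\sqrt\kappa\log^2(\kappa(L+2)/\delta))$ queries of $\nabla f$ in $\cD$.
\end{lemma}

\begin{algorithm}
\caption{Online Proximal Mixture with gradient queries, $\cA_\epsilon$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the sets $\cX,\cD$ and an accuracy $\epsilon\in(0,1]$;
\STATE Play $\x_1=\x_0$;
\FOR{$t=1,2,\dots$}
\STATE Set $\delta_t=\epsilon^2/(100t^2)$ and $F_t=f_t+\frac{\delta_t}2\norm{\cdot}^2$;
\STATE For each atom $s$ of $\nu_{\delta_t}$, approximate $\z_s(F_t,\x_t)$ by $\hat\z_s$ using Lemma \ref{lem:solver} with $\delta=\delta_t$;
\STATE Play $\x_{t+1}=\cP_\cX(\hat\y_t)$, where $\hat\y_t=\int\hat\z_s\,d\nu_{\delta_t}(s)$;
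\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
If $\cD=\bbR^d$ and $f(\x)=\frac12(\x-\v)^\T\H(\x-\v)$, then \eqref{eq:stieltjes} below shows that the integral in \eqref{eq:rule} is $\x+p(\H)(\v-\x)$. In a direction of curvature $h$, the rule covers the fraction $p(h)=\Theta(\min\{1,\sqrt h\})$ of the distance to the minimizer. It does so without estimating $h$.
\end{rem}

\section{Quadratic Switching Cost}
\subsection{Competitive Ratio}
\subsubsection{Upper Bounding the Cost of OPM}
We first analyze one step with an arbitrary probability measure $\nu$ on $(0,4]$. Put
\[
\omega_i=\int\frac{s^i\,d\nu(s)}{(s+\mu)(s+L)}\quad(i=0,1,2),
\]
and define $a,b,\alpha,\beta$ by
\begin{equation}\label{eq:constants}
\begin{gathered}
\frac1a=\int\frac{d\nu}{s+\mu}=\omega_1+L\omega_0,\qquad \frac1b=\int\frac{d\nu}{s+L}=\omega_1+\mu\omega_0,\\
\alpha=a\omega_1,\qquad \beta=a(ab\,\omega_0-1)=a^2b\,(\omega_0\omega_2-\omega_1^2).
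\end{gathered}
\end{equation}
The last equality uses $\omega_2+(L+\mu)\omega_1+L\mu\,\omega_0=1$. We also have
\begin{equation}\label{eq:amu}
a-\mu=a\int\frac{s\,d\nu}{s+\mu}=a(\omega_2+L\omega_1).
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\cD=\bbR^d$, let $f$ satisfy Assumption \ref{ass:f} with minimizer $\v$, and let $\y=\int\z_s(f,\x)\,d\nu(s)$. Then for all $\u\in\bbR^d$,
\[
\alpha\big(f(\x)-f(\v)\big)+\frac\beta2\norm{\y-\x}^2+\frac a2\norm{\u-\y}^2\le f(\u)-f(\v)+\frac{a-\mu}2\norm{\u-\x}^2 .
\]
\end{lemma}
\begin{proof}
Normalize so that $\x=\0$ and $f(\v)=0$. The constants are continuous in $L$, so we may assume $L>\mu$. Note that $\nabla f(\z_s)=-s\z_s$.

Smoothness gives $f(\0)\le f(\z_s)+(s+\frac L2)\norm{\z_s}^2=E_s+\frac{s+L}2\norm{\z_s}^2$. It also gives $f(\z_s)\ge\frac1{2L}\norm{\nabla f(\z_s)}^2$, that is, $E_s\ge\frac{s(s+L)}{2L}\norm{\z_s}^2$. Together these yield $E_s\ge\frac s{s+L}f(\0)$, and hence
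\begin{equation}\label{eq:hit}
a\int\frac{E_s}{s+\mu}\,d\nu\ge\alpha f(\0).
\end{equation}

The function $\psi=f-\frac\mu2\norm{\cdot}^2$ is convex and $(L-\mu)$-smooth on $\bbR^d$. By \cite[Thm.~2.1.5]{nesterov},
\[
\psi(\u)\ge\psi(\z_s)+\ip{\nabla\psi(\z_s)}{\u-\z_s}+\frac{\norm{\nabla\psi(\u)-\nabla\psi(\z_s)}^2}{2(L-\mu)} .
\]
Here $\nabla\psi(\z_s)=-(s+\mu)\z_s$. Write $\w=\nabla\psi(\u)$ and add $\frac{s+\mu}2\norm\u^2$ to both sides:
\begin{equation}\label{eq:each}
f(\u)+\frac s2\norm\u^2\ge E_s+\frac{s+\mu}2\norm{\u-\z_s}^2+\frac{\norm{\w+(s+\mu)\z_s}^2}{2(L-\mu)} .
\end{equation}
We integrate \eqref{eq:each} against the probability measure $a\,d\nu(s)/(s+\mu)$. By \eqref{eq:amu}, the left side becomes $f(\u)+\frac{a-\mu}2\norm\u^2$. On the right we use \eqref{eq:hit} and the identities
\begin{align*}
\int\norm{\u-\z_s}^2d\nu&=\norm{\u-\y}^2+\int\norm{\z_s}^2d\nu-\norm\y^2,\\
\int\frac{\norm{\w+(s+\mu)\z_s}^2}{s+\mu}\,d\nu&=\frac1a\norm{\w+a\y}^2+\int(s+\mu)\norm{\z_s}^2d\nu-a\norm\y^2 .
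\end{align*}
Dropping the term $\norm{\w+a\y}^2$, we obtain
\[
f(\u)+\frac{a-\mu}2\norm\u^2\ge\alpha f(\0)+\frac a2\norm{\u-\y}^2+\frac a{2(L-\mu)}\Big(\int(s+L)\norm{\z_s}^2d\nu-(L-\mu+a)\norm\y^2\Big).
\]
By Cauchy--Schwarz, $\int(s+L)\norm{\z_s}^2d\nu\ge b\norm\y^2$. Since $b-a=ab(L-\mu)\omega_0$, the last term is at least $\frac\beta2\norm\y^2$.
\end{proof}

In Lemma \ref{lem:mix}, $\alpha$ weighs the hitting cost and $\beta$ the switching cost. The next lemma explains the choice of $\nu_\star$: it makes the two weights equal for every $(\mu,L)$.

\begin{lemma}\label{lem:constants}
Let $0<\mu\le L$ and $R=R(\mu,L)$.
\begin{enumerate}
\item[(i)] For $\nu=\nu_\star$ we have $a=q(\mu)$, $b=q(L)$, $a-\mu=p(\mu)$ and $\alpha=\beta=1/R$.
\item[(ii)] For $\nu=\nu_\delta$ with $\delta\le\min\{\mu,\frac1{100}\}$ we have
\[
a\ge e^{-\delta}q(\mu),\quad b\ge e^{-\delta}q(L),\quad a-\mu\le e^{2\delta}p(\mu),\quad\alpha\ge e^{-2\delta}/R,\quad\beta\ge e^{-10\delta}/R.
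\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The substitution $s=4\sin^2\theta$ gives, for $h>0$,
\begin{equation}\label{eq:stieltjes}
\int\frac{d\nu_\star}{s+h}=\frac1\pi\int_0^{\pi/2}\Big(\frac{h+4}{h+4\sin^2\theta}-1\Big)d\theta=\frac{\sqrt{1+4/h}-1}2=\frac1{q(h)} .
\end{equation}
Thus $a=q(\mu)$ and $b=q(L)$. Let $Z=a+b+ab$, so that $R=Z/a$. By continuity we may assume $L>\mu$. From \eqref{eq:pq},
\[
p(L)-p(\mu)=\frac{b-a}{(1+a)(1+b)},\qquad L-\mu=\frac{(b-a)Z}{(1+a)(1+b)} .
\]
Solving the first line of \eqref{eq:constants} gives
\[
\omega_1=\frac{p(L)-p(\mu)}{L-\mu}=\frac1Z,\qquad ab\,\omega_0=\frac{b-a}{L-\mu}=1+\frac1Z .
\]
Therefore $\alpha=\beta=a/Z=1/R$.

(ii) Consider a piece of the partition with right endpoint $c$, and let $h\ge\delta$. On this piece $r=(c-s)/(c+h)$ lies in $[0,\frac12]$, because either $s\ge c/2$ or $c\le\delta$. The function
\[
\pi_h(s)=\frac1{c+h}\sum_{k=0}^{n-1}r^k=\frac{1-r^n}{s+h}
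\]
is a polynomial of degree $n-1$. So for $i\le2$, the measures $\nu_\star$ and $\nu_\delta$ give $s^i\pi_\mu\pi_L$ the same integral on the piece. As $(1-2^{-n})^2\ge1-\delta/2\ge e^{-\delta}$, this polynomial lies between $e^{-\delta}$ and $1$ times the integrand of $\omega_i$. Hence passing from $\nu_\star$ to $\nu_\delta$ multiplies each $\omega_i$, and so also $a$ and $b$, by a factor in $[e^{-\delta},e^\delta]$. With \eqref{eq:constants} and \eqref{eq:amu}, this gives the first four bounds.

For $\nu_\star$, part (i) shows that $\Delta:=\omega_0\omega_2-\omega_1^2=\omega_1/(ab)\ge\omega_1^2$. The corresponding quantity for $\nu_\delta$ is therefore at least
\[
e^{-2\delta}(\Delta+\omega_1^2)-e^{2\delta}\omega_1^2\ge(2e^{-2\delta}-e^{2\delta})\Delta\ge(1-6.1\delta)\Delta\ge e^{-7\delta}\Delta .
\]
The bound on $\beta$ now follows from \eqref{eq:constants}.
\end{proof}

We next apply these lemmas to $F_t$, which satisfies Assumption \ref{ass:f} with constants $\mu_t=\mu+\delta_t$ and $L_t=L+\delta_t$. Since $\log q$ is concave, $q(L_t)/q(\mu_t)\le q(L)/q(\mu)$. Since $q$ is subadditive, $1+q(\mu_t)\le(1+q(\mu))(1+q(\delta_1))$. So \eqref{eq:R} gives
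\begin{equation}\label{eq:Rbar}
R(\mu_t,L_t)\le\bar R:=\big(1+q(\delta_1)\big)R(\mu,L).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\y_t=\int\z_s(F_t,\x_t)\,d\nu_{\delta_t}(s)$. For all $\u\in\cX$,
\[
\frac{F_t(\x_t)+\frac12\norm{\y_t-\x_t}^2}{\Lambda\bar R}+\frac{q(\mu_t)}2\norm{\u-\y_t}^2\le e^{12\delta_t}\Big(F_t(\u)+\frac{p(\mu_t)}2\norm{\u-\x_t}^2\Big),
\]
where $\Lambda=1$ in case (a) and $\Lambda\ge1$ is an absolute constant in case (b).
\end{lemma}
\begin{proof}
In case (a), apply Lemma \ref{lem:mix} to $F_t$, multiply by $e^{10\delta_t}$, and use Lemma \ref{lem:constants}(ii) and \eqref{eq:Rbar}. This proves the claim with $F_t-\min F_t$ in place of $F_t$. The minimum can be added back because it is nonnegative and $\bar R\ge1$. Case (b) is proved in \ref{app:b}.
\end{proof}

\subsubsection{Lower Bounding the Cost of $\opt$}
The switching cost of $\opt$ has to pay for the growth of the potential and for the regularizers.

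\begin{lemma}\label{lem:opt}
(i) For $h>0$ and all $\y,\u,\u'$, we have $p(h)\norm{\y-\u'}^2\le q(h)\norm{\y-\u}^2+\norm{\u'-\u}^2$.

(ii) If $\u_0=\0,\u_1,\dots,\u_T$ are the actions of $\opt$, then
\[
\sum_{t=1}^T\Big(F_t(\u_t)+\tfrac12\norm{\u_t-\u_{t-1}}^2\Big)\le(1+4\delta_1)\,C_\opt .
\]
\end{lemma}
\begin{proof}
Part (i) follows from the triangle and Cauchy--Schwarz inequalities, since $1/p(h)=1/q(h)+1$. Hardy's inequality \cite[Thm.~326]{hardy} states that $\sum_t(\frac1t\sum_{k\le t}m_k)^2\le4\sum_tm_t^2$ for nonnegative $m_t$. With $m_t=\norm{\u_t-\u_{t-1}}$ it gives $\sum_t\delta_t\norm{\u_t}^2\le4\delta_1\sum_t\norm{\u_t-\u_{t-1}}^2$, which proves (ii).
\end{proof}

\subsubsection{Bounding the Competitive Ratio of OPM}
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:f}, the following hold simultaneously for all $0<\mu\le L$, all $d$ and all $T$.
\begin{enumerate}
\item[(i)] In case (a), $\mathrm{cr}_{\cA_\star}\le R(\mu,L)$.
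\item[(ii)] For $\epsilon\in(0,1]$, Algorithm \ref{alg} satisfies Assumption \ref{ass:info} and queries $\nabla f_t$ at $\cO(\sqrt\kappa\log^4(\kappa(L+2)t/\epsilon))$ points. Moreover,
\[
\mathrm{cr}_{\cA_\epsilon}\le(1+\epsilon)R(\mu,L)\ \text{ in case (a)},\qquad \mathrm{cr}_{\cA_\epsilon}=\cO\big(R(\mu,L)\big)\ \text{ in case (b)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\u_t$ be the actions of $\opt$, set $\u_{T+1}=\u_T$, and let $\x_{T+1}$ be the action the algorithm would play next.

(i) Let $\Phi_t=\frac{p(\mu)}2\norm{\x_t-\u_t}^2$. Apply Lemmas \ref{lem:mix} and \ref{lem:constants}(i) with $\u=\u_t$, add back $\min f_t\ge0$, and use Lemma \ref{lem:opt}(i) with $\u'=\u_{t+1}$. Projection onto $\cX$ does not increase the distance to $\x_t$ or to $\u_{t+1}$, so
\[
\frac{f_t(\x_t)+\frac12\norm{\x_{t+1}-\x_t}^2}{R(\mu,L)}+\Phi_{t+1}\le f_t(\u_t)+\tfrac12\norm{\u_{t+1}-\u_t}^2+\Phi_t .
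\]
Sum over $t\le T$. Since $\x_1=\x_0=\u_0$, we have $\Phi_1\le\frac12\norm{\u_1-\u_0}^2$, and (i) follows.

(ii) The query bound follows from Lemma \ref{lem:solver}, because $\nu_{\delta_t}$ has $\cO(\log^2(1/\delta_t))$ atoms and $L_t/\mu_t\le\kappa$. For the ratio, put $p_t=p(\mu_t)$, which decreases in $t$, and define
\begin{gather*}
\Phi_t=\frac{p_t}2\norm{\x_t-\u_t}^2,\qquad S_t=F_t(\u_t)+\tfrac12\norm{\u_{t+1}-\u_t}^2+\Phi_t,\\
\Psi_t(\y)=\frac{F_t(\x_t)+\frac12\norm{\y-\x_t}^2}{\Lambda\bar R}+\frac{p_t}2\norm{\y-\u_{t+1}}^2 .
\end{gather*}
Lemmas \ref{lem:step} and \ref{lem:opt}(i) give $\Psi_t(\y_t)\le e^{12\delta_t}S_t$.

Let $\v_t$ minimize $F_t$ over $\cD$. Both $\mu_t$ and $p_t\ge\delta_t/q(\delta_t)$ are at least $\delta_t$, so
\[
S_t\ge\frac{\delta_t}2\big(\norm{\u_t-\v_t}^2+\norm{\x_t-\u_t}^2\big)\ge\frac{\delta_t}4\norm{\x_t-\v_t}^2 .
\]
By Lemma \ref{lem:solver} and \eqref{eq:basic}, $\norm{\hat\y_t-\y_t}\le\delta_t^2\norm{\x_t-\v_t}\le\delta_t\sqrt{S_t}$. The function $\sqrt{\Psi_t}$ is $1$-Lipschitz, being the norm of an affine map whose linear part has norm at most $1$. Projection onto $\cX$ does not increase $\Psi_t$. Therefore
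\begin{equation}\label{eq:rec}
\frac{F_t(\x_t)+\frac12\norm{\x_{t+1}-\x_t}^2}{\Lambda\bar R}+\Phi_{t+1}\le\Psi_t(\hat\y_t)\le(e^{6\delta_t}+\delta_t)^2S_t\le e^{14\delta_t}S_t .
\end{equation}
Iterating \eqref{eq:rec}, and using $f_t\le F_t$ and $\sum_t\delta_t\le2\delta_1$, we get
\[
\frac{C_{\cA_\epsilon}}{\Lambda\bar R}\le e^{28\delta_1}\Big(\Phi_1+\sum_{t=1}^T\big(F_t(\u_t)+\tfrac12\norm{\u_{t+1}-\u_t}^2\big)\Big)\le e^{32\delta_1}C_\opt .
\]
The last step uses $\Phi_1\le\frac12\norm{\u_1-\u_0}^2$ and Lemma \ref{lem:opt}(ii). Finally, $(1+q(\delta_1))e^{32\delta_1}\le e^{\sqrt{\delta_1}+33\delta_1}\le e^{\epsilon/2}\le1+\epsilon$. Hence $\mathrm{cr}_{\cA_\epsilon}\le(1+\epsilon)\Lambda R(\mu,L)$.
\end{proof}

\begin{rem}\label{rem:known}
If $\mu$ and $L$ are known, the query budget can be made independent of $t$. Take $F_t=f_t$ and the constant accuracy $\delta=\epsilon\min\{1,\mu\}/(300\Lambda R)$, where $R=R(\mu,L)$. The same proof gives \eqref{eq:rec} with $\mu_t=\mu$ and $\bar R=R$. Strong convexity gives $\Phi_t\le\frac2\mu(f_t(\x_t)+f_t(\u_t))$. Summing \eqref{eq:rec} with $e^{14\delta}\le1+15\delta$ yields
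\[
\frac{C_\cA}{\Lambda R}\le(1+15\delta)C_\opt+\frac{30\delta}\mu(C_\cA+C_\opt),
\]
and so $C_\cA\le(1+\epsilon)\Lambda R\,C_\opt$.
\end{rem}

\textbf{Discussion:} The constants $\mu$ and $L$ enter the analysis of Theorem \ref{thm:main} but not the algorithm. The rule averages with $\nu_\star$, while the proof averages \eqref{eq:each} with the tilted measure $a\,d\nu_\star/(s+\mu)$. The tilt cancels the curvature $s+\mu$ of each proximal problem, so the same point $\y$ appears for every $\mu$. It remains to ask whether knowing the parameters could lower the ratio, or the number of queries.

\subsection{Lower Bounds on the Competitive Ratio}
We first show that it cannot lower the ratio.

\begin{lemma}\label{lem:lb}
Consider case (a), or case (b) with $\0\in\operatorname{int}(\cX)$. Every online algorithm has competitive ratio at least $R(\mu,L)$, even if it knows $\mu$, $L$ and all of $f_1,\dots,f_{t-1}$ at time $t$. The same holds for the expected cost of a randomized algorithm.
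\end{lemma}
\begin{proof}
Fix $\v\in\cX\setminus\{\0\}$, an interior point in case (b). Let $T=2n$, $f_t(\x)=\frac\mu2\norm\x^2$ for $t\le n$, and $f_t(\x)=\frac L2\norm{\x-\v}^2$ for $t>n$.

An algorithm with finite ratio plays $\x_{n+1}=\0$ almost surely, since the first $n$ functions could be continued to an instance with $C_\opt=0$. By backward induction, its remaining cost is at least $\frac{q_n}2\norm\v^2$, where $q_1=L$ and $q_{k+1}=L+q_k/(1+q_k)$. This sequence increases to $q(L)$.

Write $p=p(\mu)$, $\ell=p(L)$ and $\xi=q(L)/(p+q(L))$. Consider the feasible actions
\[
\u_t=\xi(1-p)^{n+1-t}\,\v\quad(1\le t\le n+1),\qquad \u_t=\big(1-(1-\xi)(1-\ell)^{t-n-1}\big)\v\quad(t\ge n+1).
\]
Using $p^2=\mu(1-p)$ and $\ell^2=L(1-\ell)$, they give
\begin{align*}
\frac{2C_\opt}{\norm\v^2}&\le(1-p)^{2n}+\xi^2\,\frac{p^2+\mu(1-p)^2}{1-(1-p)^2}+(1-\xi)^2\frac{L+\ell^2}{1-(1-\ell)^2}\\
&=(1-p)^{2n}+p\,\xi^2+q(L)(1-\xi)^2=(1-p)^{2n}+\frac{q(L)}{R(\mu,L)} .
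\end{align*}
Letting $n\to\infty$ proves the claim.
\end{proof}

Thus in case (a), $R(\mu,L)$ is exactly the infimum of the ratios achievable in the limited information setting. Knowing the parameters does, however, lower the number of queries. The next theorem, proved in \ref{app:query}, should be compared with Remark \ref{rem:known}.

\begin{theorem}\label{thm:query}
Let $K,T\ge1$ be integers and $\cX=\bbR^d$ with $d>(2K+1)T$. Let $\cA$ be a deterministic parameter-free algorithm that satisfies Assumption \ref{ass:info}. Suppose it makes at most $K$ queries per round on all $1$-strongly convex, $5$-smooth instances of length $T$. Then for every $\mu\in(0,1]$ there is a $\mu$-strongly convex, $6$-smooth instance of length $T$ on which
\[
\frac{C_\cA}{C_\opt}\ge\frac{\mu T}{1+16\cdot9^K\mu^2T}.
\]
\end{theorem}

\begin{corollary}\label{cor:query}
Let $\cA$ be a deterministic parameter-free algorithm that satisfies Assumption \ref{ass:info}. Let $K(T)\ge1$ bound its number of queries per round on $1$-strongly convex, $5$-smooth instances of length $T$, in all dimensions.
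\begin{enumerate}
\item[(i)] If $K(T)\le K$ for all $T$, then for $\mu\le1$ and $L=6$ its worst ratio over all dimensions is at least $1/(16\cdot9^K\mu)$.
\item[(ii)] If $\mathrm{cr}_\cA\le c\,R(\mu,L)$ for all $\mu,L,d$, then $K(T)\ge\frac14\log_9T-\log_9(255c)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $T\to\infty$ in Theorem \ref{thm:query}. For (ii), take $\mu=T^{-1/2}$. The ratio is then at least $\sqrt T/(17\cdot9^{K(T)})$, while $R(\mu,6)\le15\,T^{1/4}$.
\end{proof}

\section{Conclusion}
For OCO with quadratic switching cost and delayed gradients of functions on $\bbR^d$, the optimal competitive ratio is $R(\mu,L)$. One parameter-free algorithm comes within a factor $1+\epsilon$ of it for all $\mu\le L$. For deterministic algorithms in high dimension, the price of not knowing the curvature is a query budget that grows at least logarithmically, and at most polylogarithmically, with time. We have not determined the exact power of this logarithm, nor the optimal constant when the functions are available only on the feasible set.

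\appendix
\section{Proof of Lemma \ref{lem:solver}}\label{app:solver}
We use two known results. The first is the Baillon--Haddad theorem on open convex sets \cite{pv,ww}: if $\phi$ and $\frac M2\norm\cdot^2-\phi$ are convex and differentiable on such a set, then on that set
\begin{equation}\label{eq:bh}
\norm{\nabla\phi(\x)-\nabla\phi(\y)}^2\le M\ip{\nabla\phi(\x)-\nabla\phi(\y)}{\x-\y}.
\end{equation}
In both cases (a) and (b), $\cD$ has nonempty interior, and \eqref{eq:bh} extends to $\cD$ by continuity.

The second is the accelerated method of \cite{at,tseng}. It starts from $\w_0=\bs\zeta_0\in\cD$ and, with $\tau_j=2/(j+2)$, sets
\[
\bs\zeta_{j+1}=\cP_\cD\Big(\bs\zeta_j-\frac1{\tau_jM}\nabla\phi\big((1-\tau_j)\w_j+\tau_j\bs\zeta_j\big)\Big),\qquad\w_{j+1}=(1-\tau_j)\w_j+\tau_j\bs\zeta_{j+1}.
\]
All queries lie in $\cD$. If $\phi$ is convex and $M$-smooth on $\cD$ with minimizer $\z$, then $\phi(\w_N)-\phi(\z)\le2M\norm{\w_0-\z}^2/N^2$. We combine this with restarts and a grid search, in the spirit of \cite{roulet}.

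Let $\phi=f+\frac s2\norm{\cdot-\x}^2$ and $\z=\z_s$. Query any two distinct points $\x',\x''\in\cD$ and set
\[
h=\frac{\ip{\nabla\phi(\x')-\nabla\phi(\x'')}{\x'-\x''}}{\norm{\x'-\x''}^2}\in[\mu+s,L+s].
\]
For $k=0,1,\dots$ and $i=0,\dots,k$, perform the following trial with $M=2^ih$. Starting from $\x$, run the accelerated method $\lceil\log_2(10M/\delta^3)\rceil$ times, each time for $\lceil4\cdot2^{k/2}\rceil$ steps from the previous output. Call the result $\w$ and compute
\[
\hat\z=\cP_\cD\big(\w-\nabla\phi(\w)/M\big),\qquad\bs r=\nabla\phi(\hat\z)-\nabla\phi(\w)+M(\w-\hat\z).
\]
Stop and return $\hat\z$ if $\norm{\bs r}\le\frac12\delta^3\norm{\hat\z-\x}$.

\emph{Correctness.} For any $M$, the vector $\bs r-\nabla\phi(\hat\z)$ is in the normal cone of $\cD$ at $\hat\z$. Since $\phi$ is $\delta$-strongly convex, $\norm{\hat\z-\z}\le\norm{\bs r}/\delta$. On stopping, this is at most $\frac12\delta^2(\norm{\hat\z-\z}+\norm{\z-\x})$. Hence $\norm{\hat\z-\z}\le\delta^2\norm{\z-\x}$.

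\emph{Termination.} Consider the trial with $k=\lceil\log_22\kappa\rceil$ and $i=\lceil\log_2((L+s)/h)\rceil\le k$. Then $L+s\le M\le2^k(\mu+s)$. By strong convexity each run halves the distance to $\z$, so $\norm{\w-\z}\le\frac{\delta^3}{10M}\norm{\x-\z}$. By \eqref{eq:bh}, $\nabla\phi$ is $M$-Lipschitz and the projected gradient step is nonexpansive, so $\norm{\hat\z-\z}\le\norm{\w-\z}$. Therefore
\[
\norm{\bs r}\le2M\norm{\w-\hat\z}\le4M\norm{\w-\z}\le0.4\,\delta^3\norm{\x-\z}.
\]
As $M\ge\delta$, we also have $\norm{\hat\z-\x}\ge0.9\norm{\x-\z}$, and the test is passed.

Stage $k$ uses $\cO((k+1)2^{k/2}\log(2^k(L+4)/\delta))$ queries. Summing over $k\le\lceil\log_22\kappa\rceil$ gives the stated bound. \qed

\section{Proof of Lemma \ref{lem:step} in case (b)}\label{app:b}
Write $F,\delta,\mu',L',\y$ for $F_t,\delta_t,\mu_t,L_t,\y_t$, and let $R'=R(\mu',L')$. Let $\v$ minimize $F$ over $\cX$. The quantities $\z_s,E_s,a,b$ refer to $F$, $\x_t$, $(\mu',L')$ and $\nu=\nu_\delta$.

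\emph{Step 1: the gradient at $\v$.} The regularizer may push $\v$ to the boundary. We have $\nabla f_t(\x_t^\star)=\0$ and $F(\v)\ge\frac\mu2\norm{\v-\x_t^\star}^2+\frac\delta2\norm\v^2$. So \eqref{eq:bh} and the optimality of $\v$ give
\[
\norm{\nabla f_t(\v)}^2\le L\ip{\nabla f_t(\v)}{\v-\x_t^\star}\le L\delta\norm\v\,\norm{\v-\x_t^\star}\le L\sqrt{\delta/\mu}\;F(\v).
\]
Consequently
\begin{equation}\label{eq:gradv}
\norm{\nabla F(\v)}^2\le\big(2\sqrt{\kappa L\delta}+4\delta\big)F(\v)\le5\sqrt\kappa\,L'F(\v).
\end{equation}
For the remaining steps, translate so that $\x_t=\0$.

\emph{Step 2: the progress of one round.} By strong convexity, for all $\u\in\cX$,
\[
F(\u)-F(\v)+\frac s2\norm\u^2\ge E_s+\frac{s+\mu'}2\norm{\u-\z_s}^2 .
\]
Integrate against $a\,d\nu/(s+\mu')$ and apply Jensen's inequality:
\begin{equation}\label{eq:G}
G+F(\v)+\frac a2\norm{\u-\y}^2\le F(\u)+\frac{a-\mu'}2\norm\u^2,\qquad G:=a\int\frac{E_s}{s+\mu'}\,d\nu .
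\end{equation}
With $\Gamma=6R'G$, we claim that
\begin{equation}\label{eq:env}
E_r\le\Gamma\sqrt{r/L'}\qquad(0<r\le L').
\end{equation}
The function $s\mapsto E_s$ is nonnegative, nondecreasing and concave, so $E_s\ge\frac s{s+r}E_r$. For $r\in[\mu',L']$, the bound on $\alpha$ in Lemma \ref{lem:constants}(ii), applied to the pair $(\mu',r)$, gives $E_r\le e^{2\delta}R(\mu',r)G$. Also $R(\mu',r)\le2q(r)/p(\mu')\le2R'\sqrt{r/L'}$. Hence $E_r\le\frac\Gamma2\sqrt{r/L'}$ in this range. Next,
\[
E_{\mu'}\ge\min_\z\tfrac{\mu'}2\big(\norm{\z-\v}^2+\norm\z^2\big)=\tfrac{\mu'}4\norm\v^2 .
\]
For $r<\mu'$, \eqref{eq:basic} therefore gives $E_r\le\frac{2r}{\mu'}E_{\mu'}\le\Gamma\sqrt{r/L'}$. This proves \eqref{eq:env}.

\emph{Step 3: the hitting cost.} Let $\w=\z_{2r}-\z_r$. Adding the optimality conditions of $\z_r$ and $\z_{2r}$ gives
\[
\ip{\nabla F(\z_{2r})-\nabla F(\z_r)}{\w}\le r\ip{-\z_r-2\w}{\w}\le\frac r8\norm{\z_r}^2\le\frac{E_r}4 .
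\]
By \eqref{eq:bh}, $\norm{\nabla F(\z_{2r})-\nabla F(\z_r)}\le\frac12\sqrt{L'E_r}$. We sum this over $r=2^{-j}L'$, $j\ge1$, noting that $\z_r\to\v$ as $r\to0$. Writing $\g=\nabla F(\0)$, we also have $\norm{\g-\nabla F(\z_{L'})}\le L'\norm{\z_{L'}}\le\sqrt{2L'\Gamma}$. Thus \eqref{eq:env} yields
\begin{equation}\label{eq:g}
\norm\g\le\norm{\nabla F(\v)}+\Big(\sqrt2+\frac12\sum_{j\ge1}2^{-j/4}\Big)\sqrt{L'\Gamma}\le\norm{\nabla F(\v)}+5\sqrt{L'\Gamma}.
\end{equation}
By convexity,
\begin{equation}\label{eq:hitb}
F(\0)\le F(\z_{L'})-\ip\g{\z_{L'}}\le F(\v)+E_{L'}+\frac{\norm\g^2}{2L'}\le F(\v)+\Gamma+\frac{\norm\g^2}{2L'} .
\end{equation}

\emph{Step 4: the switching cost.} Optimality of $\z_s$ and monotonicity of $\nabla F$ give $s\norm{\z_s}\le\norm\g$. Hence $\norm{\z_s}\le(\norm\g+L'\norm{\z_s})/(s+L')$. Integrating and using Cauchy--Schwarz,
\[
\norm\y\le\frac{\norm\g}b+\Big(\frac{L'}b\int\norm{\z_s}^2d\nu\Big)^{1/2}.
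\]
By \eqref{eq:basic}, $(s+\mu')\norm{\z_s}^2\le2E_s+\mu'\norm\v^2\le2E_s+4E_{\mu'}$, so $\int\norm{\z_s}^2d\nu\le(2G+4E_{\mu'})/a$. Lemma \ref{lem:constants}(ii) gives $a\ge e^{-\delta}\sqrt{\mu'}$ and $b\ge e^{-\delta}\sqrt{L'}$. With $\sqrt{L'/\mu'}\le R'$ and \eqref{eq:env}, we conclude that
\begin{equation}\label{eq:moveb}
\norm\y\le e^\delta\frac{\norm\g}{\sqrt{L'}}+\sqrt{5\Gamma}.
\end{equation}

Combining \eqref{eq:gradv} and \eqref{eq:g}--\eqref{eq:moveb},
\[
F(\0)+\tfrac12\norm\y^2=\cO\big(R'G+\sqrt\kappa\,F(\v)\big).
\]
Since $R'\le\bar R$ and $\sqrt\kappa\le\bar R$, the left side is at most $\Lambda\bar R\,(G+F(\v))$ for an absolute constant $\Lambda\ge1$. Substitute this in \eqref{eq:G}, multiply by $e^\delta$, and use the bounds on $a$ and $a-\mu'$ from Lemma \ref{lem:constants}(ii). \qed

\section{Proof of Theorem \ref{thm:query}}\label{app:query}
If $\mu>3^{-K}/32$, the claimed bound is less than $1$ and holds trivially. So assume $\mu\le3^{-K}/32$. We construct two instances that give the same answers to $\cA$. One is well conditioned, and the other hides a flat direction.

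\emph{A matrix.} Let $\J$ be the $K\times K$ tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $-1$. Then $\I\preceq\J\preceq5\I$ and $\rho:=(\J^{-1})_{K1}=1/\det\J\ge3^{-K}$. Put $\gamma=\sqrt{2\mu/\rho}\le\frac14$. With $\e_1,\dots,\e_K$ the standard basis of $\bbR^K$, let
\[
\w=\gamma\J^{-1}(\e_1+\e_K),\qquad\bs b=\gamma\J^{-1}\e_K,\qquad\H=\begin{pmatrix}\J&-\gamma\e_K\\-\gamma\e_K^\T&\gamma w_K\end{pmatrix}.
\]
Then $\norm\w\le2\gamma$, $\norm{\bs b}\le\gamma$, $\H\preceq6\I$, and $\H$ maps $(\w,1)$ to $(\gamma\e_1,0)$. The quadratic form of $\H$ at $(\bs\xi,\eta)$ equals
\[
(\bs\xi-\eta\bs b)^\T\J(\bs\xi-\eta\bs b)+\gamma^2\rho\,\eta^2\ge2\mu\big(\norm{\bs\xi-\eta\bs b}^2+\eta^2\big)\ge\mu\big(\norm{\bs\xi}^2+\eta^2\big),
\]
so $\H\succeq\mu\I$.

\emph{Two instances.} Let $\e_{t,i}$ ($t\le T$, $i\le K$) and $\n_{T+1}$ be orthonormal vectors in $\bbR^d$, to be chosen below. Let $\U_t$ have columns $\e_{t,1},\dots,\e_{t,K}$, let $D=\sqrt{1+\norm\w^2}$, and define
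\[
\n_t=\frac{\U_t\w+\n_{t+1}}D,\qquad\bs a_t=\sum_{\tau<t}\U_\tau\w,\qquad\u_t=\bs a_t+D\n_t .
\]
Each $\n_t$ is a unit vector in the span of $\n_{T+1}$ and the columns of $\U_t,\dots,\U_T$.

Let $\H_t$ act as $\H$ in the orthonormal system $(\e_{t,1},\dots,\e_{t,K},\n_{t+1})$ and as the identity on its orthogonal complement. The hard instance is $f_t(\z)=\frac12(\z-\u_t)^\T\H_t(\z-\u_t)$. It is $\mu$-strongly convex and $6$-smooth, and
\[
\nabla f_t(\z)=\H_t\z-\bs a_t-\gamma\e_{t,1}.
\]
The easy instance consists of the quadratics $\hat f_t$ with minimum value $0$ and
\[
\nabla\hat f_t(\z)=\z+\U_t(\J-\I)\U_t^\T\z-\bs a_t-\gamma\e_{t,1}.
\]
These are $1$-strongly convex and $5$-smooth. The two gradients agree whenever $\z$ is orthogonal to $\e_{t,K}$ and $\n_{t+1}$.

\emph{Choosing the vectors.} We simulate $\cA$ and choose each new vector orthogonal to all actions, queries and vectors that have appeared so far. This is possible because $d>(2K+1)T$.

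When $\cA$ makes its $k$-th query $\z$ to the $t$-th function, with $k\le K$, choose $\e_{t,k}$ and answer $\nabla\hat f_t(\z)$. This answer is already determined, because $\z$ will be orthogonal to $\e_{t,i}$ for all $i\ge k$ and $\J$ is tridiagonal. A $(K+1)$-th query never occurs, since all answers are consistent with an easy instance. When the queries to the $t$-th function end, choose the remaining $\e_{t,i}$. After $\x_T$ is played, choose $\U_T$ and $\n_{T+1}$.

Every query to the $t$-th function is orthogonal to $\e_{t,K}$ and $\n_{t+1}$. As $\cA$ is not told the curvature constants, the simulation is also its run on the hard instance.

\emph{The costs.} Both $\x_t$ and $\bs a_t$ are orthogonal to $\n_t$, so $\norm{\x_t-\u_t}\ge D$ and $C_\cA\ge\frac12\mu TD^2$. The actions $\u_t$ have zero hitting cost and satisfy $\norm{\u_1}=D$ and $\u_{t+1}-\u_t=(D-1)\n_{t+1}$. Since $D-1\le\frac12\norm\w^2\le2\gamma^2\le4\cdot3^K\mu$ and $D\ge1$,
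\[
C_\opt\le\tfrac12D^2\big(1+16\cdot9^K\mu^2T\big).
\]
Dividing the two bounds proves the theorem. \qed

\end{document}
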